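# ON PRINCIPAL COMPONENTS AND REGRESSION: A SHORT PROOF OF THE ARTEMIOU–LI THEOREM

Claude

*Autonomous unpublished manuscript*

*Abstract:* Consider a linear regression whose predictor has an orientationally uniform random covariance matrix, and whose coefficient vector is drawn independently from a distribution with full support. Artemiou and Li (2009) showed that, of two given principal components, the one with the larger variance has at least as large a squared correlation with the response with probability exceeding one half. This note proves their theorem, under their hypotheses, from one geometric fact: the coefficient vectors favoring the leading component form a cone, and this cone and its mirror image cover the space and overlap in a set with nonempty interior. Under the same hypotheses, the method also orders the squared correlations stochastically and shows that the first component is the most likely to have the largest one.

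*Key words and phrases:* Exchangeability, interchange argument, orientationally uniform distribution, principal components, regression, stochastic ordering.

## 1. Introduction

Principal components are computed from a predictor $X$ alone, yet the leading ones are routinely used to predict a response $Y$. Statisticians have long disagreed about whether this is reasonable. Cox (1968) was among the skeptics, and Cook (2007) recounts the history. Li (2007) suggested that the practice is favored on average when the covariance matrix of $X$ and the regression coefficients are chosen independently at random. Artemiou and Li (2009) turned this suggestion into a theorem, which can be summarized as follows.

> In a linear model, let the covariance matrix of $X$ be orientationally uniform, and let the coefficient vector be independent of it and have full support. If $i<j$, then with probability greater than $1/2$ the squared correlation of $Y$ with the $i$th principal component is at least that with the $j$th.

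Their proof first establishes that a ratio of two squared projections has median 1, and that this median is unique. It then passes to the ordered eigenvectors through a sum over pairs of indices, nested conditional probabilities, and a chain of conditional independence statements.

The result has since been developed in several directions. Ni (2011) revisited it under spherical symmetry. Artemiou and Li (2013) treated single-index models and sufficient dimension reduction, and Jones and Artemiou (2020) treated Hilbertian predictors. Jones, Artemiou and Li (2020) studied kernel principal components, quantifying the tendency through the link between unitary invariance and the Cauchy distribution. A Cauchy calculation is short, but it rests on a rotational invariance that the 2009 theorem does not assume. Under the original hypotheses I know of no earlier proof simpler than the original one.

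The proof given here needs no medians. It integrates out the coefficient vector first, and adds the resulting probability to the one obtained by interchanging two eigenvectors. The sum exceeds 1 for every covariance matrix with distinct positive eigenvalues, so one expectation finishes the argument. Three ingredients are retained from Artemiou and Li (2009): the formula for the squared correlations, a case of which appears in the rejoinder of Cook (2007); exchangeability as the source of the number $1/2$; and an open set as the source of strictness. Pairwise interchange is itself a standard device in stochastic comparisons; see, for example, Shanthikumar and Yao (1991).

Section 2 illustrates the idea in two dimensions. Section 3, which does not depend on it, contains the proof and two further consequences of the interchange.

## 2. The Argument as Seen in the Plane

Let a fair coin decide whether $X=(X_1,X_2)^T$ has covariance matrix $\operatorname{diag}(3,1)$ or $\operatorname{diag}(1,3)$, and let $Y=\beta^TX$, with $\beta$ drawn independently. In the first case the leading component does at least as well as the other when $3\beta_1^2\ge\beta_2^2$, that is, when $\beta$ is within $60^\circ$ of the horizontal axis. In the second case it does so when $\beta$ is within $60^\circ$ of the vertical axis.

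Every $\beta$ therefore favors the leading component for at least one outcome of the coin. If $\beta$ lies in the set $W$ of points within $15^\circ$ of a diagonal, it does so for both outcomes. The overall probability is thus $\{1+P(\beta\in W)\}/2$, which exceeds $1/2$ whenever $\beta$ has full support. For standard normal $\beta$ it is $2/3$.

## 3. Statement and Proof of the Theorem

Random elements are exchangeable if permuting them leaves their joint distribution unchanged, and $\perp\!\!\!\perp$ denotes independence. The following notion is due to Artemiou and Li (2009).

**Definition 3.1.** A random $p\times p$ matrix $\Sigma$ is *orientationally uniform* if it can be written as $\sum_{k=1}^p\sigma_k^2v_kv_k^T$, where the $\sigma_k^2$ are positive, exchangeable and have a joint Lebesgue density, the $v_k$ are orthonormal and exchangeable, and $(\sigma_1^2,\ldots,\sigma_p^2)\perp\!\!\!\perp(v_1,\ldots,v_p)$.

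The eigenvalues of such a matrix are almost surely distinct. Write them as $\lambda_1>\cdots>\lambda_p>0$, and let $u_1,\ldots,u_p$ be the $v_k$ arranged in the matching order. Then $\Sigma$ determines each $\lambda_k$, and each $u_k$ up to a sign that plays no role below.

The geometric fact behind the theorem is the following.

**Lemma 3.1.** *Let $\mu$ be a probability measure on $\mathbb R^p$ that is positive on every nonempty open set, and put*
$$h(r,u,v)=\mu\{b:(b^Tu)^2\ge r\,(b^Tv)^2\}.$$
*If $0<r<1$ and $u,v$ are orthonormal, then $h(r,u,v)+h(r,v,u)>1$.*

**Proof.** Call the two cones being measured $C$ and $C'$. A point $b$ lies in $C$ if $(b^Tu)^2\ge(b^Tv)^2$, and in $C'$ otherwise, so $C\cup C'=\mathbb R^p$. At $b=u+v$ both defining inequalities hold strictly, because $1>r$, so $C\cap C'$ contains a neighborhood of $u+v$. Hence $\mu(C)+\mu(C')=1+\mu(C\cap C')>1$. $\square$

Here is the theorem. A correlation with a constant response is taken to be 0; this case arises only if $\beta=0$ and $\operatorname{Var}(\delta)=0$.

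**Theorem 3.1** (Artemiou and Li (2009)). *Assume that*

1. *$\Sigma$ is an orientationally uniform $p\times p$ matrix;*
2. *the predictor $X\in\mathbb R^p$ satisfies $E(X\mid\Sigma)=0$ and $\operatorname{Var}(X\mid\Sigma)=\Sigma$;*
3. *$Y=\beta^TX+\delta$, with $\beta\perp\!\!\!\perp(X,\Sigma)$, $\delta\perp\!\!\!\perp(X,\beta,\Sigma)$, $E(\delta)=0$ and $\tau^2=\operatorname{Var}(\delta)<\infty$;*
4. *the distribution $\mu$ of $\beta$ is positive on every nonempty open subset of $\mathbb R^p$.*

*Write $w_k=u_k^TX$ for the $k$th principal component and $\rho_k=\operatorname{Corr}^2(Y,w_k\mid\beta,\Sigma)$. Then $P(\rho_i\ge\rho_j)>1/2$ for all $i<j$.*

**Proof.** Given $(\beta,\Sigma)$, the vector $X$ has covariance matrix $\Sigma$ and is independent of $\delta$. So, conditionally, $w_k$ has variance $\lambda_k$ and its covariance with $Y$ is $\beta^T\Sigma u_k=\lambda_k\beta^Tu_k$. Therefore
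$$\rho_k=\frac{\lambda_k(\beta^Tu_k)^2}{\beta^T\Sigma\beta+\tau^2},\tag{3.1}$$
with $0/0=0$. Put $r=\lambda_j/\lambda_i\in(0,1)$. By (3.1), $\rho_i\ge\rho_j$ if and only if $(\beta^Tu_i)^2\ge r(\beta^Tu_j)^2$. Since $\beta\perp\!\!\!\perp\Sigma$, Fubini's theorem gives
$$P(\rho_i\ge\rho_j)=E\,h(r,u_i,u_j).$$

Given $(\sigma_1^2,\ldots,\sigma_p^2)$, the ratio $r$ is constant and $(u_i,u_j)=(v_k,v_l)$ for fixed indices $k\ne l$. This pair is conditionally exchangeable, because the $v$'s are exchangeable and independent of the $\sigma^2$'s. Thus $(r,u_i,u_j)$ and $(r,u_j,u_i)$ have the same distribution, and by Lemma 3.1,
$$2P(\rho_i\ge\rho_j)=E\{h(r,u_i,u_j)+h(r,u_j,u_i)\}>1.\qquad\square$$

The proof never divides by a projection of $\beta$. Distributions that put mass on points or hyperplanes, which condition 4 allows, therefore need no separate treatment. Exchangeability of the eigenvalues was not used, and their density served only to exclude ties.

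Two related comparisons are not covered by Theorem 3.1. Artemiou and Li (2009) observed that an inequality of this type does not in general imply stochastic ordering. Also, Conjecture 1.1 of Li (2007) concerns the chance that a component is the best of all $p$, rather than the better of two. The same interchange handles both. Part (b) below, with $i=1$, is Li's inequality when uniformity is understood as in Definition 3.1 and $\beta$ has full support.

**Proposition 3.1.** *Under the assumptions of Theorem 3.1, if $i<j$, then*

(a) *$P(\rho_i>c)\ge P(\rho_j>c)$ for every real $c$, and $E(\rho_i)>E(\rho_j)$;*

(b) *$P(\rho_i=\max_k\rho_k)>P(\rho_j=\max_k\rho_k)$.*

**Proof.** Let $\Sigma'$ be the matrix obtained from $\Sigma=\sum_k\lambda_ku_ku_k^T$ by interchanging $u_i$ and $u_j$. It is a function of $\Sigma$. Given $(\sigma_1^2,\ldots,\sigma_p^2)$, the interchange is a fixed transposition of the $v$'s, so $\Sigma'$ is distributed as $\Sigma$. Hence $(\beta,\Sigma')$ is distributed as $(\beta,\Sigma)$.

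Put $t_k=\lambda_k(\beta^Tu_k)^2$, so that $\rho_k=t_k/(t_1+\cdots+t_p+\tau^2)$, and use primes for the same quantities computed from $(\beta,\Sigma')$. Then
$$t_i'=\lambda_i(\beta^Tu_j)^2\ge t_j,\qquad t_j'=\lambda_j(\beta^Tu_i)^2\le t_i,\qquad t_k'=t_k\quad(k\ne i,j).\tag{3.2}$$
Let $A$ be the event that $t_i>t_j$, $t_i'>t_j$, and $t_i'>t_k'$ for all $k\ne i$. For fixed $\Sigma$, these conditions define an open set of values of $\beta$ that contains $u_i+u_j$. So $P(A)>0$.

For $x,y\ge0$, the function $x/(x+y)$, with $0/0=0$, is nondecreasing in $x$ and nonincreasing in $y$. It is strictly increasing in $x$ when $y>0$. By (3.2), therefore, $\rho_i'\ge\rho_j$, with strict inequality on $A$. As $\rho_i'$ is distributed as $\rho_i$, this proves (a).

By (3.2) again, the event $\{t_j=\max_kt_k\}$ is contained in $\{t_i'=\max_kt_k'\}$. The event $A$ is contained in the latter and disjoint from the former. Hence
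$$P(t_j=\max_kt_k)<P(t_i'=\max_kt_k')=P(t_i=\max_kt_k),$$
which is (b). $\square$

Finally, the constant $1/2$ in Theorem 3.1 cannot be raised without further assumptions. For standard normal $\beta$, measuring the angle of the cone gives $h(r,u,v)=(2/\pi)\arctan(r^{-1/2})$, the value known from the rotation-invariant setting. If the $\sigma_k^2$ are independent and uniform on $(1,1+\varepsilon)$, then $P(\rho_i\ge\rho_j)\to1/2$ as $\varepsilon\to0$.
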